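# A SHORT TERMINATION PROOF FOR A NONCONVEX CUTTING PLANE METHOD WITH PROXIMITY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the cutting plane algorithm of Fuduli, Gaudioso, and Giallombardo, with unrestricted bundle size, stops at an approximately stationary point of a weakly semismooth function. The proof uses no duality, and it only requires the function to be bounded below, rather than to have a compact level set.

We make explicit three rules of the algorithm on which the original proof also relies, and show by examples that none of them can be dropped.

**Key words.** nonsmooth optimization, cutting planes, bundle methods, finite termination

**AMS subject classifications.** 90C26, 65K05

## 1. Introduction.

The cutting plane method [1, 7] depends on the fact that the linearizations of a convex function lie below its graph. Its extensions to nonconvex functions shift the linearizations downward [12, 13] or convexify the objective locally [6].

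Fuduli, Gaudioso, and Giallombardo [3] instead divide the linearizations into two families, which bound the model from opposite sides. Their main result [3, Theorem 4.3] is that the algorithm stops at an approximately stationary point if the objective is weakly semismooth and its initial level set is compact.

Their proof uses the dual of the quadratic subproblem and a mean value theorem for directional derivatives. To exclude an infinite sequence of null steps, it shows that the proximity parameter becomes constant, deduces that the optimal values of the subproblems converge, and passes to the limit along a subsequence of solutions. We know of no other proof for this algorithm. The termination and complexity results in [4, 9] concern other methods.

We keep the division into an inner and an outer iteration, but use none of these tools. The estimates on the subproblem come from testing its optimality condition at two points. The line search is justified by looking at the last zero of a function of one variable. Null steps are finite in number because they generate points of a bounded set at a fixed distance from one another. Descent steps form a path of finite length, so that compactness of the level set can be replaced by boundedness from below.

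These devices have precedents. The separation argument is the classical one for convex cutting planes [1, 7], and the inequality behind it appears in [3, proof of Lemma 4.2]. The line search argument is of the type developed by Mifflin [11] and Lemaréchal [10]. Summability of the step lengths was used by Kiwiel [8] to dispense with compact level sets in gradient sampling.

Read literally, the algorithm in [3] may cycle or reach a step that cannot be executed. We therefore state three rules, (R1)–(R3) in section 3, which the proof in [3] uses implicitly. As in [3, Theorem 4.3], the bundle size is unrestricted; aggregation is not considered.

The notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $f'(x,d)$ for the directional derivative, and $\partial f(x)$ for Clarke's generalized gradient [2]. The Goldstein $\epsilon$-subdifferential [5] is

$$\partial^G_\epsilon f(y)=\operatorname{conv}\bigcup_{\|x-y\|\le\epsilon}\partial f(x).$$

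## 2. The model.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, so that its subgradients are bounded on bounded sets, and fix $\epsilon>0$.

The method maintains a stability center $y$, a subgradient $g(y)\in\partial f(y)$, and a finite bundle. The $i$th element of the bundle consists of a point $x_i$, a subgradient $g_i\in\partial f(x_i)$, the distance $a_i=\|x_i-y\|$, and an error $\alpha_i$. The indices are divided into two sets $I_+$ and $I_-$, with

$$\alpha_i\ge0\quad(i\in I_+),\qquad\qquad \alpha_i<0\ \text{ and }\ a_i>\epsilon\quad(i\in I_-). \tag{2.1}$$

The center, with subgradient $g(y)$ and error zero, always has its index in $I_+$.

For $\gamma>0$ the subproblem is

$$QP(\gamma)\qquad\begin{cases}\displaystyle\min_{v,d}\ \ \gamma v+\tfrac12\|d\|^2\\ \qquad v\ge g_i^Td-\alpha_i,\quad i\in I_+,\\ \qquad v\le g_i^Td-\alpha_i,\quad i\in I_-.\end{cases}$$

The point $(0,0)$ is feasible by (2.1). Minimizing in $v$ first leaves a strongly convex problem in $d$ over a closed convex set, so there is a unique solution.

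LEMMA 2.1. *Let $(v,d)$ solve $QP(\gamma)$. Then:*

(i) *$\|d\|^2/\gamma\le -v\le\|g(y)\|\,\|d\|$, and hence $\|d\|\le\gamma\|g(y)\|$;*

(ii) *if $I_-=\emptyset$, then $\|d\|\ge\gamma\|g^*\|$, where $g^*$ is the vector of least norm in $\operatorname{conv}\{g_i\mid i\in I_+\}$.*

*Proof.* The feasible set is convex, so every feasible $(v',d')$ satisfies

$$\gamma(v'-v)+d^T(d'-d)\ge0. \tag{2.2}$$

(i) Taking $(v',d')=(0,0)$ gives the first inequality. The second follows from the constraint $v\ge g(y)^Td$.

(ii) Since $g_i^Tg^*\ge\|g^*\|^2$ for all $i\in I_+$, the point $(v-\|g^*\|^2,\,d-g^*)$ is feasible. Then (2.2) gives $\gamma\|g^*\|^2\le-d^Tg^*\le\|d\|\,\|g^*\|$. □

## 3. The algorithm.

The data are a starting point $x_0$, the tolerances $\epsilon,\delta>0$, and parameters $0<m<\rho<1$, $0<r<1$, and $R>1$. Initially $y=x_0$, and the bundle contains only the center. The algorithm repeats the main iteration below, updating the bundle after each change of center.

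Given a solution $(v,d)$ of the subproblem, the descent condition is

$$f(y+d)\le f(y)+mv. \tag{3.1}$$

For $t\in(0,1]$ and $g\in\partial f(y+td)$, the linearization error is

$$\alpha(t,g)=f(y)-f(y+td)+t\,g^Td.$$

We call $(t,g)$ a *cut* if

$$g^Td-\max\{0,\alpha(t,g)\}\ge\rho v. \tag{3.2}$$

To *insert* $(t,g)$ is to add the point $y+td$ and the subgradient $g$ to the bundle. The stored error is $\alpha(t,g)$ for an insertion into $I_-$, and $\max\{0,\alpha(t,g)\}$ for an insertion into $I_+$.

ALGORITHM 3.1 (main iteration of [3]).

0. If $\|g(y)\|\le\delta$, STOP. Otherwise set
$$\gamma_{min}:=\frac{r\epsilon}{2\|g(y)\|},\qquad\gamma_{max}:=R\gamma_{min},\qquad\theta:=r\gamma_{min}\delta.$$

1. Choose $\gamma\in[\gamma_{min},\gamma_{max}]$ and let $(v,d)$ solve $QP(\gamma)$. If $\|d\|>\theta$, go to 3.

2. Delete all elements with $a_i>\epsilon$. Let $g^*$ be the vector of least norm in $\operatorname{conv}\{g_i\mid i\in I_+\}$. If $\|g^*\|\le\delta$, STOP. Otherwise set $\gamma_{max}:=\gamma_{max}-r(\gamma_{max}-\gamma_{min})$ and go to 1.

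3. Compute some $g\in\partial f(y+d)$.

4. (a) If $\alpha(1,g)<0$ and $\|d\|>\epsilon$, insert $(1,g)$ into $I_-$ and set $\gamma:=\gamma-r(\gamma-\gamma_{min})$.

   (b) Otherwise, if $g^Td\ge\rho v$, insert $(1,g)$ into $I_+$.

   (c) Otherwise, if (3.1) fails, find a cut $(t,g_t)$ with $t\in(0,1)$ and insert it into $I_+$. If (3.1) holds, insert any pair $(t,g_t)$ into $I_+$, or none.

5. If $\|d\|\le\theta$, go to 2. If (3.1) holds, set $y:=y+d$ and EXIT.

6. Let $(v,d)$ solve $QP(\gamma)$ and go to 3.

At step 1, [3] takes the smallest $\gamma$ in the interval for which (3.1) fails, or $\gamma_{max}$ if there is none. We allow any choice. The three rules mentioned in the introduction are the following.

**(R1)** After a change of center, the new center is included in the bundle, and the distances and the errors $f(y)-f(x_i)-g_i^T(y-x_i)$ are recomputed. As at step 4, an index goes into $I_-$ only if its error is negative and $a_i>\epsilon$. All other indices go into $I_+$, with negative errors replaced by zero. Thus (2.1) always holds. The proof of [3, Lemma 4.2] uses this when it asserts that step 2 empties $I_-$.

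**(R2)** The search at step 4(c) is required only when (3.1) fails. Its solvability is proved in [3, Lemma 4.1] only under this hypothesis.

**(R3)** That search must return a cut. The statement in [3] asks only for $g_t^Td\ge\rho v$, but the proof there applies (3.2) to the inserted element; see [3, (4.3)].

## 4. Convergence.

We assume that

(A1) $f$ is weakly semismooth;

(A2) $f$ is bounded below.

As recalled in [3, section 4], (A1) means that $f$ is locally Lipschitz and that, for all $x$ and $d$ and every choice of $g(t)\in\partial f(x+td)$,

$$\lim_{t\downarrow0}g(t)^Td=f'(x,d).$$

Assumption (A2) holds in particular when $\{x\mid f(x)\le f(x_0)\}$ is compact, which is the hypothesis of [3].

Every subproblem is solved with $\gamma_{min}\le\gamma\le R\gamma_{min}$. By Lemma 2.1(i) and the definitions at step 0, its solution satisfies

$$\|d\|\le R\epsilon,\qquad\text{and}\qquad\|d\|\le\epsilon\ \text{ if }\ \gamma\le2\gamma_{min}. \tag{4.1}$$

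With $\sigma=r\delta/R=\theta/(R\gamma_{min})$, the same lemma gives

$$-v\ge\sigma\|d\|\qquad\text{if }\ \|d\|>\theta. \tag{4.2}$$

We first show that cuts are available whenever they are needed.

LEMMA 4.1. *Assume* (A1), *and suppose that* (3.1) *fails at the solution $(v,d)$ of a subproblem. Then:*

(i) *a pair inserted at step* 4(b) *is a cut;*

(ii) *there is a nonempty open interval of values $t\in(0,1)$ for which every $g\in\partial f(y+td)$ gives a cut, so step* 4(c) *can be executed.*

*Proof.* By Lemma 2.1(i) we have $v<0$, since otherwise $(v,d)=(0,0)$ and (3.1) would hold. Let

$$\psi(t)=f(y+td)-f(y)-tmv,$$

so that $\psi(0)=0<\psi(1)$. For $t\in(0,1]$ and $g\in\partial f(y+td)$,

$$g^Td-\alpha(t,g)=\psi(t)+t\,mv+(1-t)\,g^Td.$$

Since $mv>\rho v$, it follows that

$$\psi(t)>0\ \text{ and }\ g^Td\ge\rho v\quad\Longrightarrow\quad(t,g)\text{ is a cut}. \tag{4.3}$$

Taking $t=1$ proves (i).

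For (ii), let $t_0<1$ be the last zero of $\psi$ in $[0,1]$. Then $\psi>0$ on $(t_0,1]$, and hence $f'(y+t_0d,d)\ge mv>\rho v$. By (A1), $g^Td>\rho v$ for all $g\in\partial f(y+td)$ and all $t>t_0$ close enough to $t_0$. Now apply (4.3). □

LEMMA 4.2. *Under* (A1), *every main iteration ends after finitely many steps.*

*Proof.* Suppose first that step 2 is executed infinitely often. Each execution multiplies $\gamma_{max}-\gamma_{min}$ by $1-r$, so one of them leaves $\gamma_{max}\le2\gamma_{min}$. It also leaves only elements with $a_i\le\epsilon$, and hence $I_-=\emptyset$. By (4.1), all later insertions preserve these two properties. The next execution of step 2 therefore deletes nothing. It is reached with $\|d\|\le\theta$, and since an insertion can only decrease $\|g^*\|$, Lemma 2.1(ii) gives

$$\|g^*\|\le\theta/\gamma_{min}=r\delta<\delta.$$

The algorithm then stops, a contradiction.

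An infinite main iteration must therefore eventually remain in steps 3–6, where nothing is deleted, $\|d\|>\theta$, and (3.1) fails. In this loop step 4(a) occurs finitely often: it multiplies $\gamma-\gamma_{min}$ by $1-r$, and by (4.1) it cannot occur once $\gamma\le2\gamma_{min}$. By Lemma 4.1, all the other passages insert cuts.

Let $(v_k,d_k)$, $k=1,2,\dots$, be the solutions at these passages, and let $g_k$ and $\alpha_k$ be the subgradients and errors stored. By (4.1), the vectors $d_k$ are bounded and $\|g_k\|\le L$ for some $L$. By Lemma 2.1(i), the numbers $v_k$ are bounded too. For $k<l$, the $k$th cut is a constraint of the $l$th subproblem, so

$$v_l\ge g_k^Td_l-\alpha_k\ge\rho v_k+g_k^T(d_l-d_k).$$

Subtracting $v_k$ and using (4.2), we obtain

$$|v_l-v_k|+L\|d_l-d_k\|\ge(1-\rho)\sigma\theta>0\qquad\text{for all }k<l.$$

No bounded sequence in $\mathbb R^{n+1}$ has this property. □

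THEOREM 4.3. *Assume* (A1) *and* (A2). *For any $x_0$ and any $\epsilon,\delta>0$, the algorithm of section* 3, *with rules* (R1)–(R3), *stops after finitely many steps at a point $y$ such that*

$$\|g^*\|\le\delta\qquad\text{for some }g^*\in\partial^G_\epsilon f(y).$$

*Proof.* A stop at step 0 gives the conclusion with $g^*=g(y)$. A stop at step 2 gives it because all the remaining elements have $a_i\le\epsilon$.

If the algorithm never stops, then by Lemma 4.2 it generates infinitely many centers $y_0,y_1,\dots$. By step 5 and (4.2),

$$f(y_k)-f(y_{k+1})\ge m\sigma\|y_{k+1}-y_k\|,$$

so (A2) gives $\sum_k\|y_{k+1}-y_k\|<\infty$. The centers are therefore bounded, and $\|g(y_k)\|\le M$ for some $M$. But each step is longer than the current value of $\theta$, that is,

$$\|y_{k+1}-y_k\|>\frac{r^2\epsilon\delta}{2\|g(y_k)\|}\ge\frac{r^2\epsilon\delta}{2M}.$$

This contradicts the convergence of the series. □

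## 5. Practical implementation and examples.

Under (A1), the cut required at step 4(c) can be found by bisection, in the manner of [10, 11], with one arbitrary subgradient at each trial point. Starting from $[t_L,t_U]=[0,1]$, bisect so as to keep $\psi(t_L)\le0<\psi(t_U)$, and test (3.2) at each new $t_U$. If this never ended, both endpoints would tend to a zero $t^*$ of $\psi$, with $t_U>t^*$ and $\psi(t_U)>0$ throughout. Hence $f'(y+t^*d,d)\ge mv>\rho v$, and by (A1) and (4.3) the test would eventually succeed.

We conclude by showing that none of (R1)–(R3) can be omitted. Take

$$n=1,\quad x_0=0,\quad\epsilon=4,\quad\delta=r=\rho=\tfrac12,\quad m=\tfrac14,\quad R=2,$$

and choose $\gamma$ at step 1 as in [3]. Then $\gamma_{min}=1/|g(y)|$ and $\theta=\gamma_{min}/4$. All the functions below are weakly semismooth and have compact level sets.

*Example* 5.1 (rule (R1)). Let $f$ be smooth and coercive, with $f(x)=-2x$ near $0$ and $f(x)=-x-\frac94$ on $[1,2]$. The first main iteration takes $(v,d)=(-4,2)$, passes through step 4(b), and moves to $y=2$, where $\theta=\frac14$. The element at $0$ now has error $-\frac14$ and distance $2\le\epsilon$.

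If this element is assigned to $I_-$ on the basis of its sign alone, the constraints become $-d\le v\le-2d+\frac14$. Since $v\le0$ at the solution, $0\le d\le\theta$ for every $\gamma$. Step 2 deletes nothing and finds $|g^*|=1>\delta$, so steps 1 and 2 alternate forever.

*Example* 5.2 (rule (R2)). Let $f(x)=|x-10|$. Step 1 gives $(v,d)=(-2,2)$, and (3.1) holds. On the whole segment $[0,2]$ we have $g^Td=-2<\rho v$. Thus step 4(c) is entered, and a compulsory search would have no solution.

*Example* 5.3 (rule (R3)). Let $f$ be smooth and coercive, with

$$f(0)=f(1)=0,\qquad f(\tfrac12)=-1,\qquad f'(0)=f'(1)=-1,\qquad f'(\tfrac12)=0.$$

Step 1 gives $(v,d)=(-1,1)$, condition (3.1) fails, and step 4(c) is entered. The choice $t=\frac12$ satisfies $g_t^Td=0\ge\rho v$, but it adds the constraint $v\ge-1$, which leaves the solution unchanged. If this choice is accepted each time, steps 3–6 repeat forever.

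## REFERENCES

[1] E. W. CHENEY AND A. A. GOLDSTEIN, *Newton's method for convex programming and Tchebycheff approximation*, Numer. Math., 1 (1959), pp. 253–268.

[2] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, 1983.

[3] A. FUDULI, M. GAUDIOSO, AND G. GIALLOMBARDO, *Minimizing nonconvex nonsmooth functions via cutting planes and proximity control*, SIAM J. Optim., 14 (2004), pp. 743–756.

[4] B. GEBKEN, *A note on the convergence of deterministic gradient sampling in nonsmooth optimization*, preprint, arXiv:2312.12032, 2023.

[5] A. A. GOLDSTEIN, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977), pp. 14–22.

[6] W. HARE AND C. SAGASTIZÁBAL, *A redistributed proximal bundle method for nonconvex optimization*, SIAM J. Optim., 20 (2010), pp. 2442–2473.

[7] J. E. KELLEY, JR., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 703–712.

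[8] K. C. KIWIEL, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

[9] S. KONG AND A. S. LEWIS, *The cost of nonconvexity in deterministic nonsmooth optimization*, preprint, arXiv:2210.00652, 2022.

[10] C. LEMARÉCHAL, *A view of line-searches*, in Optimization and Optimal Control, Lecture Notes in Control and Inform. Sci. 30, Springer-Verlag, Berlin, 1981, pp. 59–78.

[11] R. MIFFLIN, *An algorithm for constrained optimization with semismooth functions*, Math. Oper. Res., 2 (1977), pp. 191–207.

[12] D. NOLL, *Cutting plane oracles to minimize non-smooth non-convex functions*, Set-Valued Var. Anal., 18 (2010), pp. 531–568.

[13] H. SCHRAMM AND J. ZOWE, *A version of the bundle idea for minimizing a nonsmooth function: Conceptual idea, convergence analysis, numerical results*, SIAM J. Optim., 2 (1992), pp. 121–152.
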